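# Logarithmically More Features Make Emphatic TD Near-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallak, Tamar and Mannor (2015) proved that the projected Bellman operator of emphatic TD (ETD) is a contraction. They deduced that its error is optimal up to a factor that grows with the effective horizon $H$. We ask whether this factor can be removed by adding features, without knowing the reward. We show that in every finite MDP, any $n$ features can be extended to $O_\varepsilon(n\log 2H)$ features for which the factor is at most $1+\varepsilon$. This number depends neither on the number of states nor on the policies, and its order in $n$ and $H$ is optimal. Both emphasis and finiteness are needed. Without emphasis, one feature per state may be required. On a countable chain, every finite set of features that includes a constant can have nearly the worst possible factor.

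## 1 Introduction

A basic task in reinforcement learning is to estimate the value function of a *target policy* from data, which may be generated by a different *behavior policy*. When the state space is large, the estimate is sought in the span of a few features. Temporal-difference (TD) methods select it by solving a projected Bellman equation.

The solution of this equation is generally not the best approximation that the features allow. We call the largest ratio between the two errors, over all reward functions, the *approximation factor* of the features. On-policy, the factor is bounded in terms of the horizon (Tsitsiklis and Van Roy, 1997). Off-policy, it can be arbitrarily large (Kolter, 2011).

The emphatic TD algorithm (ETD; Sutton et al., 2016) reweights the states. Hallak et al. (2015) showed that this makes the Bellman operator a contraction, so the factor is again bounded in terms of the effective horizon $H$. The bound is a power of $H$, and it holds for all features.

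In this paper we ask whether given features can be *completed*. Can a few more be added, once for all rewards, so that ETD on the enlarged set is almost as accurate as regression on the true values? In a finite MDP the answer is yes, and the price is a factor of order $\log H$ in the number of features (Theorems 1 and 2). For off-policy TD without emphasis the answer is no (Theorem 3), as it is for ETD on a countable state space (Theorem 4).

Several works have studied the factor of a fixed feature space. Yu and Bertsekas (2010) and Scherrer (2010) express it through an oblique projection, and Hallak et al. (2016) sharpen the bound for ETD. Mou et al. (2020) and Amortila et al. (2023) prove lower bounds for unfavorable features. Other works construct features. Krylov and Bellman-error bases are built for one reward (Petrik, 2007; Parr et al., 2007). Ghosh and Bellemare (2020) obtain stability from invariant and almost invariant subspaces, but the smallest invariant subspace containing a prescribed feature is typically the whole space. In operator theory, enlarging a subspace to an almost invariant one is the subject of quasitriangularity (Halmos, 1968; Apostol et al., 1973), which is a qualitative theory. Small perturbations are also known to regularize the eigenvectors of a matrix (Davies, 2007; Banks et al., 2021), with additive errors and dimension-dependent bounds in those works. We know of no published bound on the size of a completion that is independent of the number of states, even for on-policy TD on general chains.

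## 2 Preliminaries

We consider an MDP with a finite state space $S$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P_\pi$ and value function $V^\pi$. The behavior policy $\mu$ gives positive probability to every action that $\pi$ takes, and has a stationary distribution $d_\mu>0$.

Fix $\lambda\in[0,1)$ and an interest function $i>0$, and let $\mathbf i(s)=i(s)d_\mu(s)$. Define
$$
P^\lambda_\pi=I-(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi),\qquad m^\top=\mathbf i^\top(I-P^\lambda_\pi)^{-1},
$$
$$
\beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad H=\frac1{1-\beta}=\frac{1-\gamma\lambda}{1-\gamma}.
$$
For $\lambda=0$ and $i\equiv1$, the emphatic weight vector $m$ is denoted by $f$. The Bellman operator is $T^{(\lambda)}v=V^\pi+P^\lambda_\pi(v-V^\pi)$. Hallak et al. (2015, proof of Theorem 2) show that, in the $m$-weighted Euclidean norm,
$$
\|P^\lambda_\pi v\|_m\le\sqrt\beta\,\|v\|_m\qquad\text{for all }v\in\mathbb R^S. \tag{1}
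$$

A *feature space* is a nonzero subspace $W\subseteq\mathbb R^S$, and $\Pi_W$ is the $m$-orthogonal projection onto it. The limit of ETD($\lambda$) is the unique solution $V_W$ of $V=\Pi_WT^{(\lambda)}V$ (Yu, 2015). The approximation factor $\alpha(W)$ is the least $\alpha\ge1$ such that
$$
\|V_W-V^\pi\|_m\le\alpha\,\|\Pi_WV^\pi-V^\pi\|_m\qquad\text{for every reward function.}
$$
Hallak et al. (2015) deduce from (1) that $\alpha(W)\le1/(1-\sqrt\beta)$. The Pythagorean theorem improves this to $\alpha(W)\le\sqrt H$, as in Hallak et al. (2016, Corollary 1).

Let $B$ be the adjoint of $I-P^\lambda_\pi$ in the $m$-weighted inner product. We use the following form of the oblique-projection formula of Scherrer (2010).

**Lemma 1.** *Let $Q$ be the projection onto $W$ along $(BW)^\perp$. Then*
$$
\alpha(W)=\|Q\|_m=\max_{0\ne w\in W}\frac{\|Bw\|_m}{\|\Pi_WBw\|_m}.
$$

*Proof.* The case $W=\mathbb R^S$ is trivial, so let $W$ be proper. The fixed-point equation says that $V_W\in W$ and $V^\pi-V_W\perp BW$. Hence
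$$
V^\pi-V_W=(I-Q)V^\pi=(I-Q)(V^\pi-\Pi_WV^\pi).
$$
Every vector is the value function of some reward, so $\alpha(W)=\|I-Q\|_m$. This equals $\|Q\|_m$, as it does for every Hilbert-space projection other than $0$ and $I$ (Szyld, 2006). Finally, $Q^*$ vanishes on $W^\perp$ and maps $\Pi_WBw$ to $Bw$, and the vectors $\Pi_WBw$ fill $W$. ∎

The lemma holds for any positive weighting in place of $m$, if we set $\alpha(W)=\infty$ when the projected equation is singular. It also holds for finite-dimensional $W$ on a countable state space, when (1) holds and the rewards are square-integrable.

## 3 Results

We begin with the main result. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

**Theorem 1.** *Consider any finite MDP, policies, interest and $\lambda$ as above. For every $n$-dimensional feature space $U$ and every $\varepsilon\in(0,1]$, there is a feature space $W\supseteq U$ with*
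$$
\dim W\le C\varepsilon^{-11}\,n\log(2H)\qquad\text{and}\qquad\alpha(W)\le1+\varepsilon .
$$
*In particular, $\|V_W-V^\pi\|_m\le(1+\varepsilon)\|\Pi_UV^\pi-V^\pi\|_m$ for every reward function.*

When $\mu=\pi$ and $i\equiv1$, the weights $m$ are proportional to $d_\pi$. The theorem therefore covers ordinary on-policy TD($\lambda$) as well.

Adding the $n$ features $B^{-1}U$ makes the error orthogonal to $U$. However, the new features bring errors of their own, and the difficulty is to end this regress. We do so with the following statement, in which $\|\cdot\|$ is the Euclidean operator norm.

**Proposition 1.** *Let $B$ be a real square matrix with $\|I-B\|\le1-1/K$, where $K\ge1$, and let $\delta\in(0,1)$. There is a real matrix $B'$ with $\|B'B^{-1}-I\|\le\delta$ whose minimal polynomial has degree at most $C\delta^{-22}\log(2K)$.*

It is essential that the error is relative. An additive error would have to be of order $\delta/K$ to imply the same estimate. A degree bound polynomial in the additive accuracy would then give a power of the horizon in place of the logarithm.

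*Proof of Theorem 1.* Work in an $m$-orthonormal basis. By (1), Proposition 1 applies with $K=2H$ and $\delta=\sqrt{\varepsilon/2}$. Let $d$ be the degree of the minimal polynomial of $B'$, and set
$$
W=U+B'U+\dots+(B')^{d-1}U .
$$
Then $\dim W\le nd$ and $B'W\subseteq W$. For $w\in W$, the distance from $Bw$ to $W$ is at most $\|Bw-B'w\|\le\delta\|Bw\|$. Lemma 1 gives $\alpha(W)\le(1-\delta^2)^{-1/2}\le1+\varepsilon$. ∎

To prove Proposition 1, we perturb $B$ at each dyadic scale so as to maximize a logarithmic potential of its eigenvalues. Comparing the maximizer with random rank-one changes bounds its resolvent at all scales at once. That bound lets us round the spectrum to $O_\delta(1)$ points per scale. We need two elementary lemmas.

**Lemma 2.** *For a real random variable $\zeta$, write $L(a)=\mathbb E\log|1-\zeta a|$. The following hold for all $a\in\mathbb C$ and $b\in[-\frac14,\frac14]$.*

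*(a) For each $\eta\in(0,1)$ there is a random variable $\zeta\in[-1,1]$, whose law depends only on $\eta$, such that $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le\eta$, and*
$$
L(a)-L(b)\ge\log(1+\eta|\operatorname{Im}a|)-2\eta,\qquad L(a)-L(b)\ge-8\eta\min(1,|a-b|).
$$

*(b) If $\zeta$ is uniform on $[\frac12,1]$, then $L(a)-L(b)\ge-C\min(1,|a-b|)$.*

*Proof.* (a) Choose $r\in(0,1)$ with $1-r^2=2r\eta$, so that $\log(1/r)=\operatorname{arsinh}\eta\le\eta$. Let $u$ be distributed on the unit circle according to harmonic measure seen from $\mathrm ir$, and let $\zeta=\operatorname{Re}u$. Since $\mathbb Eu=\mathrm ir$ and $\mathbb Eu^2=-r^2$, we have $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=r\eta$.

On the circle, $|1-\zeta a|=|u-a(1+u^2)/2|$. Subharmonicity therefore gives $L(a)\ge\log r+\log|\mathrm i-\eta a|$. Since $L(a)=L(\bar a)$, it follows that
$$
L(a)\ge\log(1+\eta|\operatorname{Im}a|)-\eta .
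$$
On the disc $|a|\le\frac12$, $L$ is the real part of a holomorphic function with derivative $-a\,\mathbb E[\zeta^2/(1-\zeta a)]$. So $L$ is $\eta$-Lipschitz there, and $L(b)\le\eta$. This proves the first inequality. The second follows from the Lipschitz bound if $|a-b|\le\frac14$, and from the first inequality otherwise.

(b) The function $L$ is bounded and $2$-Lipschitz on $|a|\le\frac12$. For $|a|>\frac12$ we have $L(a)\ge-\log2+\mathbb E\log|\zeta-\operatorname{Re}(1/a)|\ge-C$. Conclude as in (a). ∎

**Lemma 3.** *For every real square matrix $Z$ there is a real $Z'$ with $(Z')^2=0$ and $\|Z-Z'\|\le2\|Z^2\|^{1/2}$. Moreover, $Z'$ commutes with every orthogonal matrix that commutes with $Z$.*

*Proof.* We may assume that $r=\|Z^2\|^{1/2}>0$. Let $\Pi$ be the spectral projection of $ZZ^\top$ for the eigenvalues above $r^2$. Then $\|(I-\Pi)Z\|\le r$. Also $\Pi=ZX$ for some $X$ with $\|X\|\le1/r$, so $\|Z\Pi\|\le r$. Take $Z'=\Pi Z(I-\Pi)$. ∎

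*Proof of Proposition 1.* It suffices to treat $\delta$ below a small absolute constant, and to obtain an error of $C\delta$.

**Step 1: a family of perturbations.** Let $t_k=2^k$. The indices $j,k$ range over the $O(\log 2K)$ integers with $1/(4K)\le t_k\le2$. Put
$$
\ell_k(z)=\frac{t_k}{t_k+z},\qquad\psi_k=\ell_k(1-\ell_k),\qquad\text{so that}\qquad\frac1{\psi_k}=\frac z{t_k}+2+\frac{t_k}z,\qquad\frac{t_k\psi_k}{z}=\ell_k^2 .
$$
For $\operatorname{Re}z\ge0$ we have $|\ell_k|\le1$, $|1-\ell_k|\le1$, $\operatorname{Re}\psi_k\ge0$ and $|\psi_k|\le\min(|z|/t_k,\,t_k/|z|)$. In particular, $\sum_k|\psi_k|\le4$ there.

Von Neumann's inequality states that a rational function of a contraction has norm at most the supremum of the function on the closed unit disc. Applied to $I-B$, it gives
$$
\|q(B)\|\le\sup_{\operatorname{Re}z\ge0}|q(z)|\qquad\text{for rational }q. \tag{2}
$$
Suppose that $|q_k|\le|\psi_k|$ on this half-plane. Applying (2) to $\sum_k\pm q_k$ and averaging over the signs gives $\sum_k\|q_k(B)x\|^2\le16\|x\|^2$. The same holds for $B^\top$. This is a standard square-function estimate (cf. McIntosh, 1986).

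For real matrices $Y_k$ with $\|Y_k\|\le1$, define
$$
M=B+\delta\sum_kt_k\,\psi_k(B)^2\,Y_k\,\psi_k(B)^2 .
$$
The square-function estimates for $q_k=\psi_k^2$ and $q_k=\psi_k\ell_k^2$, together with Cauchy–Schwarz, give
$$
\|MB^{-1}-I\|\le16\delta\le\tfrac14,\qquad\|B^{-1}M-I\|\le16\delta\le\tfrac14. \tag{3}
$$
We record three consequences.

(i) $\|\ell_k(M)\|\le\frac43$. Indeed, $t_k+M=[I+(MB^{-1}-I)(I-\ell_k(B))](t_k+B)$.

(ii) The matrices $\psi_k(B)^{-1}\psi_k(M)$ and $\psi_k(M)\psi_k(B)^{-1}$, and their inverses, have norm at most $C$. Indeed,
$$
\psi_k(B)^{-1}\psi_k(M)=BM^{-1}(I-\ell_k(M))^2+2\psi_k(M)+B^{-1}M\,\ell_k(M)^2 .
$$
The other cases follow by transposing and by exchanging $B$ and $M$.

(iii) Every eigenvalue $z$ of $M$ satisfies $|\arg z|\le120^\circ$ and $t_k\le|z|<2t_k$ for some $k$. Indeed, (3) gives $3/(4K)\le|z|\le5/2$. For a unit eigenvector $v$, the number $v^*Bv=z\,v^*BM^{-1}v$ has positive real part, while $|v^*BM^{-1}v-1|\le\frac13$.

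**Step 2: an extremal perturbation.** Let $\sigma_k$ be the uniform probability measure on
$$
\Omega_k=\{z\in\mathbb C:\ t_k/2\le|z|\le4t_k,\ |\arg z|\le135^\circ\}.
$$
Let $\omega\in(0,1]$. We fix it in Step 4, and until then no constant depends on it. Choose the $Y_k$, subject to $\|Y_k\|<1$, to maximize
$$
\omega\sum_j\int\log\frac{|\det(z-M)|}{|\det(t_j+M)|}\,d\sigma_j(z)+\sum_k\log\det(I-Y_k^\top Y_k). \tag{4}
$$
The first term is continuous on the closed constraint set. The second, which we call the barrier, tends to $-\infty$ at its boundary. So a maximizer exists. From now on $M$ is the corresponding matrix, and
$$
R(z)=(z-M)^{-1},\qquad g=1-\max_k\|Y_k\|>0.
$$

A *probe at scale $k$* is a function
$$
p(z)=\delta t_k\,y^\top\psi_k(B)^2R(z)\,\psi_k(B)^2x,
$$
where $x,y$ are real unit vectors. By (2), (3) and (i),
$$
|p(-t_j)|\le\delta\,\|I-\ell_j(M)\|\,\|M^{-1}B\|\,\|t_kB^{-1}\psi_k(B)^2\|\le4\delta\le\tfrac14 .
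$$
Replacing $Y_k$ by $Y_k+sxy^\top$ multiplies $\det(z-M)$ by $1-sp(z)$. The first term of (4) therefore changes by
$$
\omega\sum_j\int\big(\log|1-sp(z)|-\log|1-sp(-t_j)|\big)\,d\sigma_j(z). \tag{5}
$$
We measure the number of scales that one probe can affect by
$$
\Gamma=\sup_p\sum_j\int\min\big(1,|p(z)-p(-t_j)|\big)\,d\sigma_j(z),
$$
where the supremum is over all probes. It is finite, since there are finitely many scales. We now compare the maximizer with two random competitors.

First, suppose that $g<\frac12$. Take $k$ with $\|Y_k\|=1-g$, let $(-x,y)$ be a top singular pair of $Y_k$, and let $s$ be uniform on $[\frac12,1]$. The singular value $1-g$ is replaced by $|1-g-s|\le\frac12$, so the barrier increases by at least $\log(3/(8g))$. By Lemma 2(b), the expectation of (5) is at least $-C\omega\Gamma$. Maximality gives
$$
\log(1/g)\le C+C\omega\Gamma. \tag{6}
$$
This also holds, trivially, when $g\ge\frac12$.

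Second, take any probe at scale $k$, and let $s=g\zeta/2$ with $\zeta$ from Lemma 2(a). We have
$$
\det(I-Y_k^\top Y_k)=\det\begin{pmatrix}I&Y_k\\Y_k^\top&I\end{pmatrix}.
$$
This block matrix is at least $gI$, and it changes by $s$ times a symmetric matrix of rank two and norm one. The barrier therefore changes by $\log(1+s\nu_1)+\log(1+s\nu_2)$, for some real $\nu_1,\nu_2$ of modulus at most $1/g$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, its expected change is at least $-\eta/2$.

By maximality, the expectation of (5) is at most $\eta/2$. Apply the first inequality of Lemma 2(a) to the term $j=k$, and the second to the other terms. This gives
$$
\int\log\big(1+\tfrac12\eta g|\operatorname{Im}p|\big)\,d\sigma_k\le\eta\Big(\frac1{2\omega}+2+8\Gamma\Big).
$$
Divide by $\eta$ and let $\eta\to0$. By Fatou's lemma,
$$
\int|\operatorname{Im}p|\,d\sigma_k\lesssim\Lambda,\qquad\text{where }\Lambda=\frac{\Gamma+1/\omega}{g}\ge1. \tag{7}
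$$

Since $\psi_k(B)$ is invertible, (7) shows that the imaginary part of every entry of $R$ is integrable on $\Omega_k$. This excludes poles of order two or more in the interior of $\Omega_k$. By (iii), $M$ is diagonalizable over $\mathbb C$, and $R$ is locally integrable.

**Step 3: from probes to the resolvent.** For a function $h$ on $\Omega_k$, put
$$
[h]_k=\int\Big(|\operatorname{Im}h(z)|+\frac{|\operatorname{Im}z|}{t_k}\,|h(z)|\Big)d\sigma_k(z).
$$
Let $N=1+\max_k\sup_{x,y}[\,t_ky^\top Rx\,]_k$, where $x,y$ are real unit vectors. By Step 2, $N$ is finite. We claim that
$$
\delta N\lesssim\Lambda. \tag{8}
$$

Fix $k$, omit it from the notation, and let $h=t\,y^\top Rx$. If $|q|\lesssim1$ and $|\operatorname{Im}q|\lesssim|\operatorname{Im}z|/t$ on $\Omega$, then multiplication by $q$ increases $[\cdot]$ by at most a constant factor. This applies to $q=z/t$ and to $q=1/\psi$. On $\Omega$ we also have $|\ell|\lesssim1$ and $|\operatorname{Im}\ell|\gtrsim|\operatorname{Im}z|/t$. Using
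$$
\operatorname{Im}(\ell h_1)=\operatorname{Re}\ell\,\operatorname{Im}h_1+\operatorname{Im}\ell\,\operatorname{Re}h_1
$$
with $h_1=\psi^2h$, we obtain
$$
[h]\lesssim[\psi^2h]\lesssim\sum_{r=0,1}\int|\operatorname{Im}(\ell^r\psi^2h)|\,d\sigma .
$$

Now $\ell^r\psi^2$ is a polynomial in $\ell$, and $t(\ell(M)-\ell(z))R(z)=\ell(z)\ell(M)$. So on $\Omega$, the function $\ell^r\psi^2h$ differs by at most $C$ from
$$
t\,y^\top\psi(M)R(z)\psi(M)\ell(M)^rx=t\,y_1^\top\psi(B)R(z)\psi(B)x_1 .
$$
Here $x_1,y_1$ are real vectors of norm at most $C$, by (i) and (ii).

For $\theta\in(0,1)$, write
$$
\psi=\psi^2\cdot\frac1{\psi+\theta}+\frac{\theta\psi}{\psi+\theta}.
$$
By (2) and $\operatorname{Re}\psi\ge0$, the two fractions evaluated at $B$ have norms at most $1/\theta$ and $\theta$, respectively. Substitute this decomposition for both factors $\psi(B)$. One resulting term is a probe times a real number of size $O(\theta^{-2}/\delta)$. The others have the form $t\,y_2^\top Rx_2$, with real vectors satisfying $\|x_2\|\|y_2\|\lesssim\theta$. By (7),
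$$
N\le C\big(1+\theta^{-2}\Lambda/\delta+\theta N\big).
$$
Choosing $\theta$ to be a small absolute constant proves (8).

**Step 4: a probe affects boundedly many scales.** By (ii), a probe at scale $k$ can be written as
$$
p(z)=\delta t_k\,y_1^\top\psi_k(M)^2R(z)x_1,
$$
with real $x_1,y_1$ of norm at most $C$. For $j\ge k$, this gives $[p]_j\lesssim\delta N2^{k-j}$ and $|p(-t_j)|\lesssim\delta2^{k-j}$.

For $j<k$, the identity $R(z)=-M^{-1}-zM^{-2}+z^2M^{-2}R(z)$ gives
$$
p(z)-p(0)=\delta\,\frac z{t_k}\,y_1^\top\big(zR(z)-I\big)\ell_k(M)^4x_1 .
$$
Hence $[p-p(0)]_j\lesssim\delta N2^{j-k}$ and $|p(-t_j)-p(0)|\lesssim\delta2^{j-k}$. In both cases,
$$
[p-p(-t_j)]_j\lesssim\delta N\,2^{-|j-k|}.
$$

For every $r>0$, the strip $|\operatorname{Im}z|\le rt_j$ has $\sigma_j$-measure at most $Cr$. So any function $h$ satisfies $\int\min(1,|h|)\,d\sigma_j\le Cr+[h]_j/r$. Optimizing over $r$ bounds this integral by $C[h]_j^{1/2}$. Therefore
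$$
\Gamma\lesssim\sum_{l\in\mathbb Z}\min\Big(1,\big(\delta N2^{-|l|}\big)^{1/2}\Big)\lesssim\log(2+\delta N).
$$
Combining this with (8) and (6), we obtain
$$
\Gamma\le C+C\log(\Gamma+1/\omega)+C\omega\Gamma .
$$
Fix $\omega$ to be an absolute constant for which the last term is at most $\Gamma/2$. Then $\Gamma\lesssim1$, and (6) gives $\Lambda\lesssim1$. Thus
$$
N\lesssim1/\delta, \tag{9}
$$
with no dependence on $K$ or on the size of the matrix.

**Step 5: rounding the spectrum.** Let $u$ be a smooth real function, supported in the interior of $\Omega_k$, with $u(\bar z)=-u(z)$. Put $G=2\mathrm i\,\partial u/\partial z$. On any open set where $u=\operatorname{Im}F$ with $F$ holomorphic, we have $G=F'$.

Define $G(M)$ by applying $G$ to the eigenvalues. The Cauchy–Pompeiu formula, in which $\pi$ is the usual constant and $dA$ is area, gives for real $x,y$
$$
y^\top G(M)x=-\frac{\mathrm i}{2\pi}\int\Delta u\;y^\top Rx\,dA=\frac1{2\pi}\int\Delta u\,\operatorname{Im}(y^\top Rx)\,dA .
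$$
The second equality holds because, under conjugation, $\Delta u$ is odd and $\operatorname{Re}(y^\top Rx)$ is even. So $G(M)$ is real, and by (9),
$$
\|G(M)\|\lesssim\delta^{-1}t_k\|\Delta u\|_\infty. \tag{10}
$$

Let $\tau=\delta^3$ and $\rho=\delta^{11}$. For each $k$, cover the region in (iii) as follows.

- Cover the part with $|\operatorname{Im}z|\le\tau t_k$ by $O(1/\tau)$ discs of radius $2\tau t_k$, with centers in $[t_k/2,2t_k]$.
- Cover the remaining part by $O(\rho^{-2})$ conjugate pairs of discs of radius $\rho t_k$, with centers in that part.

Partition the spectrum of $M$ into $O(\delta^{-22}\log 2K)$ groups, each closed under conjugation and contained in one disc of the first kind or in one pair. By the real Schur decomposition, $M$ is block upper triangular in some real orthonormal basis, with one diagonal block per group.

Consider a diagonal block $D$ at scale $k$, and rescale so that $t_k=1$. Since $G(M)$ is a polynomial in $M$, the matrix $G(D)$ is one of its diagonal blocks and also obeys (10). Fix a smooth function $\chi$ that equals $1$ on $[0,\frac32]$ and $0$ on $[2,\infty)$. We construct a real $D'$ with $\|D'-D\|\lesssim\delta$ that is annihilated by a monic polynomial $q$ of degree at most four.

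*A disc with real center $c$.* Take $u=\chi(|z-c|/(2\tau))\operatorname{Im}\big((z-c)^3/3\big)$, for which $\|\Delta u\|_\infty\lesssim\tau$. By (10), $Z=D-c$ satisfies $\|Z^2\|\lesssim\delta^2$. Let $D'=c+Z'$, with $Z'$ from Lemma 3, and let $q(z)=(z-c)^2$.

*A pair with centers $c,\bar c$, where $\operatorname{Im}c>\tau$.* We take $u=\chi(|z-c|/r)\operatorname{Im}F$ in the upper half-plane and extend it oddly.

The choice $F=\mathrm i(z-c)$, $r=\tau/2$ gives a real matrix $J=G(D)$. It commutes with $D$ and satisfies $J^2=-I$ and $\|J\|\lesssim1/(\delta\tau)=\delta^{-4}$. Put
$$
Z=D-\operatorname{Re}c-(\operatorname{Im}c)J.
$$
The choice $F=(z-c)^3/3$, $r=\rho$ gives $G(D)=Z^2$, so $\|Z^2\|\lesssim\rho/\delta=\delta^{10}$.

In the Euclidean norm $(\|x\|^2+\|Jx\|^2)^{1/2}$, the matrix $J$ is orthogonal. The bound on $Z^2$ still holds in this norm, since $Z$ commutes with $J$. Lemma 3, applied in this norm, gives a square-zero $Z'$ that commutes with $J$. In the original norm, $\|Z-Z'\|\lesssim\|J\|\,\delta^5\lesssim\delta$. Let $D'=\operatorname{Re}c+(\operatorname{Im}c)J+Z'$ and $q(z)=(z-c)^2(z-\bar c)^2$.

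In both cases $q$ has coefficients of size $O(1)$, and $|q(0)|\gtrsim1$. By (i), $\|(I+D)^{-1}\|\le\frac43$, so $\|(I+D')^{-1}\|\le2$ for small $\delta$. Multiplying $q(D')=0$ by $(I+D')^{1-\deg q}$ expresses $I+D'$ as a polynomial in $(I+D')^{-1}$ with bounded coefficients. Hence $\|D'\|\lesssim1$. Then $q(D')=0$ and $|q(0)|\gtrsim1$ give $\|(D')^{-1}\|\lesssim1$. It follows that
$$
\|D'D^{-1}-I\|\lesssim\delta ,
$$
and this estimate is unaffected by the rescaling.

Finally, let $B'$ be $M$ multiplied on the left by the block diagonal matrix with blocks $D'D^{-1}$. By (3), $\|B'B^{-1}-I\|\lesssim\delta$. The matrix $B'$ is block upper triangular with diagonal blocks $D'$, so the product of their annihilating polynomials annihilates it. This product has degree $O(\delta^{-22}\log 2K)$. ∎

We now show that the order $n\log H$ cannot be improved. This is so even on-policy, and even if any constant factor is acceptable.

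**Theorem 2.** *For all $\gamma$, $\lambda$, $n$ and $A\ge1$, there are a finite on-policy problem and an $n$-dimensional feature space $U$ such that every $W\supseteq U$ with $\alpha(W)\le A$ satisfies*
$$
\dim W\ge\frac{n\log H}{4\log(5A)} .
$$

*Proof.* Let $b=5A$ and $d=\lceil\log H/(2\log b)\rceil$. The function $x\mapsto(1-\gamma x)/(1-\gamma\lambda x)$ maps $[0,1)$ onto $(1/H,1]$. For $0\le j<d$, let $x_j$ be the point that it maps to $b^{-2j}$.

The states are $s=(j,a,\pm)$ with $0\le j<d$ and $1\le a\le n$, and we put $p_s=1-x_j$. There is one action, the interest is $i\equiv1$, and
$$
P_\pi(s,s')=(1-p_s)\mathbf 1\{s=s'\}+\frac{p_sp_{s'}}{\sum_{s''}p_{s''}} .
$$
This chain is symmetric and irreducible, so $m$ is uniform and $B$ is symmetric positive definite. The unit vectors $e_{j,a}$ proportional to $\mathbf 1_{(j,a,+)}-\mathbf 1_{(j,a,-)}$ are orthogonal, and $Be_{j,a}=b^{-2j}e_{j,a}$. Let $U$ be spanned by the $n$ vectors $\sum_jb^je_{j,a}$.

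Suppose that $W\supseteq U$ and $\alpha(W)\le A$, and take $Q$ from Lemma 1. Then $\Pi=B^{1/2}QB^{-1/2}$ is the orthogonal projection onto $B^{1/2}W$. Its symmetry and the bound $\|Q\|_m\le A$ give
$$
|\langle e_{j,a},\Pi e_{k,a}\rangle|\le Ab^{-|j-k|}.
$$
Since $\Pi$ fixes $\sum_ke_{k,a}$, we obtain $\langle e_{j,a},\Pi e_{j,a}\rangle\ge1-2A/(b-1)\ge\frac12$. Hence $\dim W=\operatorname{tr}\Pi\ge nd/2$. ∎

A single example shows that Theorem 1 needs both the emphatic weights and the finite state space.

**Example.** We lengthen the two-state example of Hallak et al. (2015). The states are $0,1,\dots,L$. The action Right leads from $s$ to $\min(s+1,L)$, and the action Left leads to $0$. The target policy always chooses Right. The behavior policy chooses Right with probability $q_s\in(0,1)$.

First consider off-policy TD(0), whose projection is weighted by $d_\mu$. Let $\alpha_\mu(W)$ be its approximation factor in the $d_\mu$-weighted norm.

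**Theorem 3.** *For all $\gamma$, all finite $L\ge1$ and all $A\ge1$, there is a behavior policy in the example with the following property. The only feature space $W$ that contains the constants and has $\alpha_\mu(W)\le A$ is $\mathbb R^S$.*

*Proof.* Let $b=40A^2$ and $a_s=b^{L-s}$. Take $q_s=\gamma^2/a_s^2$ for $s<L-1$, and take $q_{L-1}=\gamma^2/(2a_{L-1}^2)$ and $q_L=\frac12$. Then $d_\mu(s+1)/d_\mu(s)=\gamma^2/a_s^2$ for all $s<L$. In the orthonormal basis $e_s=\mathbf 1_s/\sqrt{d_\mu(s)}$, the adjoint $B$ of $I-\gamma P_\pi$ is given by
$$
Be_s=e_s-a_se_{s+1}\quad(s<L),\qquad Be_L=(1-\gamma)e_L .
$$

Write $v_E$ for the restriction of $v$ to a set of states $E$. Call a subspace *$\theta$-close to $E$* if each of its vectors satisfies $\|v_{S\setminus E}\|\le\theta\|v\|$. The constants are $1/(8A)$-close to $\{0\}$, since $1-d_\mu(0)\le\sum_{s\ge1}b^{-2s}$.

Suppose that $W$ contains the constants and $\alpha_\mu(W)\le A$. We prove by downward induction on $j$ that $W$ contains a subspace $X_j$ of dimension $L-j+1$ that is $1/(2A)$-close to $E_j=\{0\}\cup\{s:s>j\}$. The constants serve as $X_L$, and the case $j=0$ proves the theorem.

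Let $j\ge1$ and $0\ne x\in X_j$. Let $z=Bw$, with $w\in W$, be the orthogonal projection of $x$ onto $BW$. The orthogonal projections $W\to BW$ and $BW\to W$ are adjoint maps between spaces of equal dimension, so Lemma 1 gives $\|z\|\ge\|x\|/A$. From
$$
\|z\|^2=\langle z,x\rangle\le\|z_{E_j}\|\,\|x\|+\|z\|\,\|x\|/(2A)
$$
we obtain $\|z\|\le2A\|z_{E_j}\|$. The formula for $B$ gives
$$
\|z_{E_j}\|\le2a_j\|w\|,\qquad\|z\|\ge a_{j-1}\|w_{\{0,\dots,j-1\}}\|-\|w\| .
$$
Together these imply $\|w_{\{0,\dots,j-1\}}\|\le(5A/b)\|w\|=\|w\|/(8A)$.

The linear map $x\mapsto w$ is injective. Its image is thus a subspace of $W$ of dimension $L-j+1$ that is $1/(8A)$-close to $\{j,\dots,L\}$. By the triangle inequality, if two subspaces are $\theta$-close to disjoint sets and $\theta\le\frac18$, their sum is direct and $2\theta$-close to the union. Adding the constants therefore gives $X_{j-1}$. ∎

Next, we return to ETD(0) with $i\equiv1$, and let the chain be infinite.

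**Theorem 4.** *In the example, let $S=\{0,1,2,\dots\}$ and $q_s\equiv q\in(0,1-\gamma)$. Every finite-dimensional $W\subset L^2(f)$ that contains the constants satisfies*
$$
\alpha(W)^2\ge1+\frac{\gamma^2}{(1-\gamma)^2}\Big(\frac1{\gamma+q}-1\Big).
$$
*As $q\to0$, the right-hand side tends to $H=1/(1-\gamma)$, the general upper bound on $\alpha(W)^2$.*

*Proof.* We adapt the argument of Halmos (1968) that the unilateral shift is not quasitriangular. Here $d_\mu(s)=(1-q)q^s$ and $f\ge d_\mu$, so
$$
\gamma f(s)\le f(s+1)=\gamma f(s)+d_\mu(s+1)\le(\gamma+q)f(s).
$$
The first inequality gives (1). The adjoint of $P_\pi$ in $L^2(f)$ satisfies $(P_\pi^*w)(s+1)=f(s)w(s)/f(s+1)$. The second inequality therefore gives $\|P_\pi^*w\|_f^2\ge\|w\|_f^2/(\gamma+q)$ for every $w$.

The restriction of $\Pi_WP_\pi$ to $W$ fixes the constants. Since $W$ is finite-dimensional, the adjoint of this restriction also has eigenvalue $1$. So there is a unit vector $w\in W$ with $\Pi_WP_\pi^*w=w$. For this vector,
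$$
\|\Pi_WBw\|_f=1-\gamma,\qquad\|(I-\Pi_W)Bw\|_f^2=\gamma^2\big(\|P_\pi^*w\|_f^2-1\big).
$$
Lemma 1 completes the proof. ∎

Bounded rewards are dense in $L^2(f)$, so the conclusion is unchanged if only bounded rewards are allowed.

## 4 Discussion

For any fixed accuracy, the worst-case number of features needed to complete $n$ given ones in a finite MDP is $\Theta(n\log 2H)$. The order is the same on-policy and off-policy, provided that the states are weighted emphatically. Theorem 3 shows that without this weighting there is no bound in terms of $n$ and $H$ at all.

Although Theorem 1 is uniform in the number of states, Theorem 4 shows that it does not pass to the countable limit. The proof uses finiteness through the determinants in (4) and the existence of their maximizer.

Theorem 1 is an existence result. The added features depend on the transition model and on the policies, so it does not conflict with lower bounds for learners restricted to fixed features. We do not know whether a completion can be computed or learned efficiently. The exponent of $\varepsilon$ has not been optimized. When the permitted factor $A$ is large, a gap of order $\log A$ also remains between Theorems 1 and 2.
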